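\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iv}[2]{[#1\,{:}\,#2]}
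\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}

\title{Polynomial Complexity of High-Dimensional First-Order
Hamilton--Jacobi--Bellman Equations on Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that finite-horizon first-order Hamilton--Jacobi--Bellman (HJB)
equations for chains of locally interacting systems are free of the curse of
dimensionality at typical states. The data are $C^{1,1}$ in the state and the
minimizing selector is Lipschitz. Nonconvex costs, strong coupling, sparse
actuation, active control constraints, and shocks are all allowed. A
deterministic algorithm computes the viscosity solution and a globally
$\eps$-optimal control to absolute accuracy $\eps$ at every state of the unit
cube. Its mean running time is polynomial in $d/\eps$ under every state
distribution with bounded local densities, and ReLU networks of polynomial
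size attain $L^2$ error $\eps$. For regular product distributions we also
prove spatial decay of sensitivity for global optimizers, at the rate
$\exp(-c\sqrt R)$ in the distance $R$, although no such decay holds
pointwise. Each component of the optimal feedback is therefore approximated by
a network that reads $O(\log^2(1/\eps))$ neighbors and has size polynomial in
$1/\eps$, independently of $d$. Under the exponential time hypothesis, the
worst-case cost over states is $\exp(\Theta(\Lambda^2/\log\Lambda))$ with
$\Lambda=\log(d/\eps)$. Without the selector condition, polynomial-size
networks would imply $\mathrm{NP}\subset\mathrm{P/poly}$.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Hamilton--Jacobi--Bellman equations, curse of
dimensionality, neural approximation, decaying sensitivity, smoothed analysis

\medskip
\noindent\textbf{Mathematics Subject Classification:}
49L25, 65M25, 65Y20, 68T07, 68Q17

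\section{Introduction}
\label{sec:introduction}

Neural solvers now treat first-order Hamilton--Jacobi--Bellman (HJB) equations
in dimensions that no grid can reach. Kim, Kim, Cho, and Kim~\cite{kim2026}
apply monotone neural policy iteration to two nonlinear nearest-neighbor
chains with $d=1024$, using a value network made of shared finite-range terms.
Their estimates convert uniform residual bounds into error bounds. As they
point out, the estimates do not remove the dependence on $d$ from
approximation or from validation. This leaves a basic question: does local
interaction in the data make the viscosity solution tractable?

The answer is not evident, because the value is a global minimum over
trajectories. A nonconvex chain can have exponentially many Pontryagin
extremals. An arbitrarily small change of the state at one end can switch the
optimal control at the other end (Remark~\ref{rem:pointwise}). Moreover, two
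adjacent sites communicate through whole trajectories, so a chain evolving in
time behaves like a two-dimensional array and can encode NP-hard problems
(Theorem~\ref{thm:bang}). We show that a Lipschitz minimizing selector and a
diffuse initial state together remove these obstructions.

\subsection{Contributions}

The first result is an algorithm that performs dynamic programming along the
chain, on the digits of the terminal point of a characteristic. Its output is
always accurate to $\eps$, and its mean cost is at most $(d/\eps)^\gamma$
(Theorems~\ref{thm:accuracy} and~\ref{thm:cost}). Only the state at which the
solution is evaluated is random; the equation is arbitrary within the class.

The second result is a localization theorem for global optimizers
(Theorem~\ref{thm:local}). Write $V_I$ for the value function of the subchain
$I$. For a chain with $n$ sites and a regular product measure $\mu$,
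\[
 \norm{\nabla_iV-\nabla_iV_{\iv{i-R}{i+R}}}_{L^2(\mu)}
 +\frac1n\Bigl\|V-\sum_{j=1}^n\bigl(V_{\iv{j-R}{j}}-V_{\iv{j-R}{j-1}}\bigr)
 \Bigr\|_{L^2(\mu)}\le Ce^{-c\sqrt R}.
\]
Thus a finite-range ansatz of the kind used in \cite{kim2026} is accurate for
every chain in the class. The two results give ReLU networks of size
$(d/\eps)^\gamma$ for the value, and of size $\eps^{-\gamma}$ for each
feedback component (Theorem~\ref{thm:networks}). Two lower bounds show that,
under standard complexity hypotheses, the running-time bound needs the
averaging over states and the network bound needs the selector condition
(Theorems~\ref{thm:eth} and~\ref{thm:bang}).

\subsection{Scope of the Analysis}

The horizon is finite and the interaction graph has bounded bandwidth. The
exponent $\gamma$ depends on the horizon, the bandwidth, the local bounds on
the data, and the density bound, and it may be large. The networks are
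constructed explicitly; we make no claim about the convergence of training.
Feedback errors are measured in $L^2(\mu)$, and the control certified by the
algorithm is open loop.

\section{Relation to Existing Complexity and Localization Results}
\label{sec:related}

Dynamic programming without structure has exponential complexity in the
dimension \cite{chow1989}. For first-order equations, Hopf and Lax formulas
avoid this cost for special Hamiltonians and data
\cite{darbon2016,darbon2020}. Methods based on characteristics need no full
grid \cite{kang2017,yegorov2021}, but they leave a global optimization problem
in $\R^d$. Polynomial network bounds from compositional structure rely on
convexity of the cost as a function of the control
\cite{kang2022,grune2025}. The bounds known for semilinear parabolic equations
\cite{hutzenthaler2020} rest on Monte Carlo representations.

The closest work is that of Sperl, Saluzzi, Kalise, and
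Gr\"une~\cite{sperl2025}. They build separable approximations on general
graphs by a telescoping sum, under the hypothesis that the sensitivity of the
value function decays with distance. Such decay has been proved for
linear--quadratic problems \cite{shin2023,sperl2025}, near solutions of
nonlinear programs that satisfy uniform second-order conditions
\cite{shin2022}, and for the zero solution with decoupled dynamics and
quadratic cost \cite{grune2026}. We use a similar telescoping sum. In our
class the decay hypothesis is false pointwise, and we prove an averaged
substitute.

Several ideas in the proofs come from elsewhere. The weighted Gronwall bound
is the classical propagation estimate for lattice dynamics
\cite{marchioro1978}. Optimization along a graph is nonserial dynamic
programming \cite{bertele1972}, which Bienstock and Mu\~noz
\cite{bienstock2018} combined with digit expansions for finite-dimensional
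problems of bounded treewidth. Bounding the mean size of a dynamic program is
a theme of smoothed analysis \cite{spielman2004,beier2004}. The initial state
acts like a random field, which suppresses long-range order in low dimensions
\cite{imry1975,aizenman1990,dario2021}. Related results are correlation decay
in weakly coupled random decision networks \cite{gamarnik2014} and
hyperbolicity of minimizers of randomly kicked Lagrangians \cite{khanin2017}.
The contact-set estimate is a quantitative form of Jensen's lemma
\cite[Lemma~A.3]{crandall1992}. To our knowledge, neither the polynomial bound
nor the localization theorem was known for nonconvex continuous-time control.

\section{Problem Formulation and State Distributions}
\label{sec:problem}

\subsection{Controlled Chains}

Let $d=mn$ and write $x=(x_1,\ldots,x_n)$ with $x_i\in\R^m$. Put
$x_{[i]}=(x_{i-1},x_i,x_{i+1})$, where $x_0=x_{n+1}=0$. The set of sites
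$i\in\{1,\ldots,n\}$ with $a\le i\le b$ is denoted by $\iv ab$. We write
$|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm.

Trajectories are parametrized by the time to go. For $\tau\in[0,T]$ and
measurable controls $u_i:[0,\tau]\to U_i$, the state and the cost are
\[
 \dot X_i=-f_i(s,X_{[i]},u_i),\quad X(\tau)=x,\qquad
 J(x,u)=\sum_{i=1}^nJ_i,\quad
 J_i=g_i(X_{[i]}(0))+\int_0^\tau L_i(s,X_{[i]},u_i)\dd s.
\]
The value $V(\tau,x)=\inf_uJ(x,u)$ is the viscosity solution
\cite{bardi1997} of
\begin{equation*}
 \partial_\tau V-\sum_{i=1}^n\min_{u_i\in U_i}
 \bigl\{f_i(\tau,x_{[i]},u_i)\cdot\nabla_iV+L_i(\tau,x_{[i]},u_i)\bigr\}=0,
 \qquad V(0,\cdot)=g:=\sum_{i=1}^ng_i.
\end{equation*}
We fix $\tau$ and abbreviate $V(x)=V(\tau,x)$.

\begin{assumption}[Local data and Lipschitz selector]
\label{ass:data}
There is $K\ge1$ such that the following hold for every $i$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
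\item The set $U_i\subset[-K,K]^m$ is nonempty and compact. The functions
$f_i,L_i,g_i$ and their first derivatives in $x_{[i]}$ are bounded by $K$ and
$K$-Lipschitz in all variables.
\item The map $u_i\mapsto f_i\cdot p_i+L_i$ has a unique minimizer
$\alpha_i(s,x_{[i]},p_i)$ in $U_i$, and $\alpha_i$ is $K(1+r)$-Lipschitz on
$\{|p_i|\le r\}$ for every $r>0$.
\end{enumerate}
\end{assumption}

Part (ii) is a local version of the selector condition in \cite{tang2025}. It
holds for control-affine dynamics with a quadratic control penalty and convex
$U_i$. Unactuated sites are allowed. Periodic chains, interactions of any
fixed range, and strips of fixed width are covered by grouping sites. The
active-box and sparse-actuator Allen--Cahn problems of \cite{kim2026} both
satisfy the assumption, the latter after a cutoff outside the invariant cube
$[-2,2]^d$. The optimal feedback is
$\pi_i^*(x)=\alpha_i(\tau,x_{[i]},\nabla_iV(x))$, defined almost everywhere.

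\subsection{Diffuse and Regular Measures}

Let $Q=[-1,1]^d$ and $\rho\ge2$. A probability measure $\mu$ on $Q$ is
\emph{diffuse} if, for every interval $W$ of sites, the law of $x_W$ has a
density bounded by $\rho^{m|W|}$. It is \emph{regular} if the $d$ scalar
coordinates are independent, and each has a density that is at most $\rho$
everywhere and at least $1/\rho$ on some interval of length $1/\rho$. Regular
measures are diffuse. Examples are the uniform measure on $Q$ and the uniform
measure on any subcube of side $1/\rho$.

Throughout, $C$, $c$, and $\gamma$ denote positive constants that depend only
on $m,K,T,\rho$. For $\lambda\ge2$, the symbol $A_\lambda$ denotes a number of
the form $e^{C\lambda^2}$. All of these may change from line to line, and none
depends on $n$. Accuracies satisfy $0<\eps\le1/10$.

\section{Weighted Estimates and Characteristics}
\label{sec:weighted}

\subsection{Frozen Systems}

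Call a nonnegative sequence $\omega$ \emph{$\lambda$-slow} if
$\omega_j\le\lambda^{|i-j|}\omega_i$ for all $i,j$. The least $\lambda$-slow
majorant of a sequence $e\ge0$ is
\[
 (\cM_\lambda e)_i=\max_j\lambda^{-|i-j|}e_j .
\]
If $\omega$ is $\lambda$-slow and the functions $z_i\ge0$ are continuous on
$[0,\tau]$, then Gronwall's inequality for $\max_iz_i/\omega_i$ shows that
\begin{equation}
 z_i(t)\le A_\lambda\omega_i+C\int_0^t\max_{|j-i|\le2}z_j(s)\dd s
 \quad\text{for all }i,t
 \qquad\Longrightarrow\qquad z_i\le A_\lambda\omega_i .
 \label{eq:gronwall}
\end{equation}
The same holds with time reversed.

A \emph{frozen system} is a list $\zeta=(\zeta_i)$ with
$\zeta_i=(x_i,F_i,G_i,g_i)$. Here $F_i(s,x_{[i]})$, $G_i(s,x_{[i]})$, and
$g_i(x_{[i]})$ are measurable in $s$ and obey the bounds of
Assumption~\ref{ass:data}(i) in the state variable. Frozen systems form a
convex set. A chain, a state, and a control define one through
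$F_i=f_i(\cdot,\cdot,u_i(s))$ and $G_i=L_i(\cdot,\cdot,u_i(s))$. The state $X$
and the costs $J_i$, $J$ of a frozen system are defined as before, with
$F_i,G_i$ in place of $f_i,L_i$. Its costate solves
\begin{equation}
 \dot P=\nabla_x\sum_j\bigl(F_j\cdot P_j+G_j\bigr)(s,X),
 \qquad P(0)=\nabla g(X(0)),
 \label{eq:costate}
\end{equation}
and we put $p=P(\tau)$. For two frozen systems, let $\Delta x_i$,
$\Delta F_i$, $\Delta G_i$, $\Delta g_i$ be the entries of
$\zeta_i'-\zeta_i$, and set
\[
 e_i(\zeta,\zeta')=|\Delta x_i|+\norm{\Delta g_i}_{C^1}
 +\sup_s\bigl(\norm{\Delta F_i(s,\cdot)}_{C^1}
 +\norm{\Delta G_i(s,\cdot)}_{C^1}\bigr).
\]
By the usual adjoint calculation, the derivative of $J$ in the direction
$\zeta_i'-\zeta_i$ is
\begin{equation}
 p_i\cdot\Delta x_i+\Delta g_i(X_{[i]}(0))
 +\int_0^\tau\bigl(P_i\cdot\Delta F_i+\Delta G_i\bigr)(s,X_{[i]})\dd s .
 \label{eq:derivative}
\end{equation}

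For a fixed control, a perturbation has only a local effect.
\begin{lemma}
\label{lem:frozen}
Every frozen system satisfies $|P_i|\le C$. If $e(\zeta,\zeta')\le\omega$ and
$\omega$ is $\lambda$-slow, then
\[
 \norm{X_i-X_i'}_\infty+\norm{P_i-P_i'}_\infty\le A_\lambda\omega_i .
\]
Moreover, there is a constant $C_0\ge1$ such that, for every control $u$,
\begin{equation}
 J(x+z,u)\le J(x,u)+p(x,u)\cdot z+\tfrac12C_0|z|_2^2,
 \qquad x,z\in\R^d.
 \label{eq:semiconcave}
\end{equation}
\end{lemma}

\begin{proof}
The $i$th equation in \eqref{eq:costate} involves at most three terms of the
sum, so Gronwall's inequality in the maximum norm bounds $P$. Apply
\eqref{eq:gronwall} first to $|X_i-X_i'|$, backward from $\tau$, and then to
$|P_i-P_i'|$, forward from $0$. In the second step the initial and source
terms are at most
$C\max_{|j-i|\le2}(e_j+\norm{X_j-X_j'}_\infty)\le A_\lambda\omega_i$.
Finally, $\nabla_xJ=p$ by \eqref{eq:derivative}, and
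$\sum_i(\cM_2e)_i^2\le\sum_{i,j}4^{-|i-j|}e_j^2\le2\sum_je_j^2$.
Hence $p(\cdot,u)$ is $C$-Lipschitz in the Euclidean norm, which gives
\eqref{eq:semiconcave}.
\end{proof}

\subsection{Exchange of a Segment}

The cost of exchanging a segment between two systems is quadratic in their
distance at the ends of the segment. For $I=\iv ab$ with $1\le a\le b\le n$,
define
\[
 \eta(I,\omega)=\omega_a^2\one_{\{a>1\}}+\omega_b^2\one_{\{b<n\}} .
\]

\begin{lemma}
\label{lem:exchange}
Let $e(\zeta,\zeta')\le\omega$, where $\omega$ is $\lambda$-slow. Let
$\zeta^\sharp$ equal $\zeta'$ on $I$ and $\zeta$ off $I$, and let
$\zeta^\flat$ equal $\zeta$ on $I$ and $\zeta'$ off $I$. Then
\[
 \bigl|J(\zeta^\sharp)+J(\zeta^\flat)-J(\zeta)-J(\zeta')\bigr|
 +\sum_{i\in I}|p_i(\zeta^\sharp)-p_i(\zeta')|^2
 \le A_\lambda\,\eta(I,\omega).
\]
\end{lemma}

\begin{proof}
For $r,t\in[0,1]$, let $\zeta(r,t)$ equal $\zeta+r(\zeta'-\zeta)$ on $I$ and
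$\zeta+t(\zeta'-\zeta)$ off $I$. The systems $\zeta(r,0)$ and $\zeta(r,1)$
differ only off $I$. By Lemma~\ref{lem:frozen} with base $2\lambda$, their
values of $X_{[i]}$ and $P_i$ differ by at most $A_\lambda\sigma_i$, where
\[
 \sigma_i=\max_{j\notin I}(2\lambda)^{-|i-j|}\omega_j .
\]
The derivative $\partial_rJ(\zeta(r,t))$ is the sum of \eqref{eq:derivative}
over $i\in I$. Its values at $t=0$ and $t=1$ therefore differ by at most
$A_\lambda\sum_{i\in I}\omega_i\sigma_i$. Integration in $r$ gives the same
bound for the first term of the claim. Since $\zeta^\sharp=\zeta(1,0)$ and
$\zeta'=\zeta(1,1)$, the second term is at most
$A_\lambda\sum_{i\in I}\sigma_i^2$.

If $i\le b<j$, slowness gives $\omega_i\omega_j\le\lambda^{j-i}\omega_b^2$ and
$\omega_j\le\lambda^{j-i}\omega_b$. The case $j<a\le i$ is symmetric. Thus
both $\omega_i\sigma_i$ and $\sigma_i^2$ are at most
$2^{a-i}\omega_a^2\one_{\{a>1\}}+2^{i-b}\omega_b^2\one_{\{b<n\}}$.
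Sum over $i\in I$.
\end{proof}

\subsection{Characteristics}

The characteristic system consists of the state equation and
\eqref{eq:costate}, with $u_i=\alpha_i(s,X_{[i]},P_i)$ inserted after the
differentiation in $x$. The bound $|P_i|\le C$ holds for it as well. In that
region its $i$th equation is $C$-Lipschitz and involves only the sites
$\iv{i-2}{i+2}$. For $y\in\R^d$, solve it with $X(0)=y$ and
$P(0)=\nabla g(y)$, and denote the resulting control by $u^y$. Put
\[
 \Xi(y)=X(\tau),\qquad S_i(y)=J_i(\Xi(y),u^y).
\]

\begin{lemma}
\label{lem:characteristics}
For every $x$ an optimal control exists, and every optimal control equals
$u^y$ almost everywhere for some $y$ with $\Xi(y)=x$. If
$|y_i-y_i'|\le\omega_i$ for all $i$ and $\omega$ is $\lambda$-slow, then
\begin{equation}
 |\Xi_i(y)-\Xi_i(y')|+|S_i(y)-S_i(y')|\le A_\lambda\omega_i .
 \label{eq:flow}
\end{equation}
\end{lemma}

\begin{proof}
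We use two classical facts about free-endpoint problems with compact control
sets \cite{warga1972}. An optimal relaxed (measure-valued) control exists. At
almost every time it is supported on the minimizers of
$\sum_i(f_i\cdot P_i+L_i)$, where $P$ is its costate. By
Assumption~\ref{ass:data}(ii), every optimal relaxed control is therefore the
ordinary control $u^y$ with $y=X(0)$. The estimate follows from
\eqref{eq:gronwall} with $z_i=|X_i-X_i'|+|P_i-P_i'|$ and the Lipschitz
continuity of $\alpha_i$, $L_i$, and $g_i$.
\end{proof}

A \emph{solution} is a chain satisfying Assumption~\ref{ass:data}, together
with a state in $Q$ and an optimal control $u^y$. We identify it with its
frozen system. Two solutions \emph{share} a set $W$ of sites if they have the
same $x_j,U_j,f_j,L_j,g_j$ for all $j\in W$. Their \emph{discrepancy} relative
to $W$ is
\[
 \delta_j=|p_j-p_j'|\quad(j\in W),\qquad \delta_j=1\quad(j\notin W).
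\]
The discrepancy controls the distance between the entire trajectories.

\begin{lemma}
\label{lem:discrepancy}
Two solutions that share $W$ satisfy
$e_j(\zeta,\zeta')+\norm{u_j-u_j'}_\infty\le A_\lambda(\cM_\lambda\delta)_j$
for every $j$.
\end{lemma}

\begin{proof}
Let $\omega=\cM_\lambda\delta$ and $z_j=|X_j-X_j'|+|P_j-P_j'|$. Then
$z_j\le C$. If $\iv{j-1}{j+1}\subset W$, the two solutions obey the same $j$th
characteristic equation, and $z_j(\tau)=\delta_j$. Otherwise
$\omega_j\ge1/\lambda$, so $z_j\le C\lambda\omega_j$. Now \eqref{eq:gronwall},
applied backward from $\tau$, gives $z_j\le A_\lambda\omega_j$. For $j\in W$
we conclude from the Lipschitz continuity of $\alpha_j$ and the bound
$e_j\le C\norm{u_j-u_j'}_\infty$. For $j\notin W$ the left side is at most $C$
and $\omega_j\ge1$.
\end{proof}

\section{Dynamic Programming on Graded Cells}
\label{sec:algorithm}

By Lemma~\ref{lem:characteristics}, $V(x)$ is the minimum of $\sum_iS_i(y)$
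subject to $\Xi(y)=x$. By \eqref{eq:flow}, the $k$th cost and the $k$th
constraint require many digits of $y_k$, one digit fewer of $y_{k\pm1}$, and
so on. We move this triangular array of digits along the chain and discard the
arrays that violate the constraints.

\subsection{Cells and Algorithm}

Fix integers $\lambda\ge2$ and $D\ge1$, and let $A\ge1$ be an integer value of
the constant in \eqref{eq:flow}. Put $\beta=\lceil2+KT\rceil$ and
$Y=[-\beta,\beta)^d$. For $1-D\le k\le n$, define
\[
 w_i^k=2\beta\lambda^{-\max\{D-|i-k|,0\}},\qquad
 w=2\beta\lambda^{-D},\qquad W_k=\iv{k-D+1}{k+D-1}.
\]
Divide the $i$th factor $[-\beta,\beta)^m$ of $Y$ into equal half-open cubes
of side $w_i^k$. Let $\cP_k$ be the resulting product partition of $Y$ into
\emph{cells}. In particular, $\cP_{1-D}=\{Y\}$. The sequence $w^k$ is
$\lambda$-slow, so
\begin{equation}
 \Xi_i\text{ and }S_i\text{ vary by at most }Aw_i^k
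 \text{ on each cell of }\cP_k .
 \label{eq:oscillation}
\end{equation}

In statements about running time, we assume that $f_i,L_i,g_i$, their spatial
gradients, and $\alpha_i$ can be evaluated on bounded sets to accuracy
$\sigma$ in time polynomial in $n/\sigma$. Euler's method for the
characteristic system has an error constant independent of $n$ in the maximum
norm. In time polynomial in $n/w$ it gives approximations $\wt\Xi_i(\cC)$ and
$\wt S_i(\cC)$, with error at most $w$, of $\Xi_i$ and $S_i$ at the center of
a cell $\cC$. These numbers do not depend on $x$.

Let $\wh x$ be a rounding of $x\in Q$ with $|\wh x-x|\le w$. A cell
$\cC\in\cP_k$ is \emph{admissible} if
\begin{equation}
 |\wt\Xi_i(\cC)-\wh x_i|\le3Aw_i^k\qquad\text{for all }i\in W_k .
 \label{eq:admissible}
\end{equation}
A \emph{path} is a sequence of admissible cells $\cC_k\in\cP_k$,
$1-D\le k\le n$, in which consecutive cells intersect. Its weight is
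$\sum_{k=1}^n\wt S_k(\cC_k)$. Algorithm~\ref{alg:graded} finds a path of least
weight.

\begin{algorithm}[ht]
\caption{Dynamic programming on graded cells}
\label{alg:graded}
\begin{algorithmic}[1]
\Require rounded state $\wh x$; base $\lambda$; depth $D$
\State Store the cell $Y$ at stage $1-D$, with weight zero.
\For{$k=2-D,\ldots,n$}
 \For{each cell $\cC'$ stored at stage $k-1$ and each $\cC\in\cP_k$ that
 meets $\cC'$}
  \If{$\cC$ is admissible}
   \State Add $\wt S_k(\cC)$ to the weight of $\cC'$ (add zero if $k\le0$).
   \State Store $\cC$ at stage $k$, keeping the least such sum and its
   predecessor.
  \EndIf
 \EndFor
\EndFor
\State Return the least weight $\wh V$ at stage $n$ and a path $(\cC_k)$ that
attains it.
\State Return the point $\wh y$ whose $i$th entry is the center of the $i$th
factor of $\cC_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy and Running Time}

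The output is accurate at every state, with no exceptional set.
\begin{theorem}
\label{thm:accuracy}
Under Assumption~\ref{ass:data}, a path exists for every $x\in Q$, and
\[
 |\wh V-V(x)|\le A_\lambda nw,\qquad
 J(x,u^{\wh y})\le V(x)+A_\lambda nw,\qquad
 |\Xi(\wh y)-x|\le A_\lambda w .
\]
\end{theorem}

\begin{proof}
Let $u^y$ be optimal at $x$. Then $|y-x|\le KT$, so $y\in Y$. By
\eqref{eq:oscillation}, the cells containing $y$ are admissible and form a
path of weight at most $V(x)+2Anw$. Hence $\wh V\le V(x)+2Anw$.

Now consider the returned path and fix a site $i$. The $i$th factors of
consecutive cells intersect and belong to nested partitions, so one contains
the other. Their side $w_i^k$ is nonincreasing for $k\le i$ and nondecreasing
for $k\ge i$. Each of them therefore contains the $i$th factor of $\cC_i$.
Consequently $\wh y\in\cC_k$ for every $k$. Since $w_k^k=w$, the bounds
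\eqref{eq:oscillation} and \eqref{eq:admissible} give
\[
 |\Xi_k(\wh y)-x_k|\le6Aw,\qquad |S_k(\wh y)-\wt S_k(\cC_k)|\le2Aw .
\]
Using $|\nabla_iJ|\le C$, we obtain
$V(x)\le J(x,u^{\wh y})\le\sum_kS_k(\wh y)+CAnw\le\wh V+CAnw$.
\end{proof}

The number of cells is superpolynomial, but a typical state admits only
polynomially many of them.
\begin{theorem}
\label{thm:cost}
Under Assumption~\ref{ass:data}, Algorithm~\ref{alg:graded} computes $V(x)$ to
accuracy $\eps$, together with an $\eps$-optimal control, for every $x\in Q$.
Let $\Lambda=\log(d/\eps)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item With $\lambda=2$, the mean running time under every diffuse measure is
at most $(d/\eps)^\gamma$.
\item With $\lambda=\lceil\sqrt\Lambda\,\rceil$, the running time at every
state is at most $\exp(C\Lambda^2/\log\Lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose the least $D$ for which the bound $A_\lambda nw$ of
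Theorem~\ref{thm:accuracy} is at most $\eps$. Then
$\lambda^D\le A_\lambda n/\eps$. From one stage to the next at most $D$ sites
are refined, so a cell meets at most $\lambda^{mD}=(2\beta/w)^m$ cells of the
next partition. Keep the stored cells in a search tree indexed by their
digits. The running time is then at most a polynomial in $n/w$ times
$\sum_kN_k$, where $N_k$ is the number of admissible cells in $\cP_k$.

If a given cell $\cC\in\cP_k$ is admissible, then for each $i\in W_k$ the
point $x_i$ lies in the cube of side $8Aw_i^k$ centered at $\wt\Xi_i(\cC)$.
These cubes do not depend on $x$. Multiplying the number of cells by the
probability of this event gives
\begin{equation*}
 \E_\mu N_k\le\prod_{i\in W_k}\Bigl(\frac{2\beta}{w_i^k}\Bigr)^m
 \prod_{i\in W_k}\bigl(8A\rho w_i^k\bigr)^m
 \le(16A\beta\rho)^{2mD}.
\end{equation*}
For $\lambda=2$ we have $A\le C$ and $D\le\log_2(Cn/\eps)$, which proves (i).

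For (ii), $A_\lambda\le e^{C\Lambda}$. Thus $\lambda^D\le e^{C\Lambda}$ and
$D\le C\Lambda/\log\Lambda$. It follows that
$N_k\le|\cP_k|\le\lambda^{mD^2}\le\exp(C\Lambda^2/\log\Lambda)$.
\end{proof}

\begin{remark}[Validation and learned models]
Sampling $x$ from $\mu$ and applying Hoeffding's inequality estimates the
$L^2(\mu)$ error of any candidate bounded by $Cd$, to within $\eps$ and at
polynomial mean cost. No manufactured solution is needed. For $\lambda=2$ the
algorithm uses the local functions listed above only to accuracy $c\eps/d$, so
learned surrogates of that accuracy may replace them. Each of these functions
has at most $4m+1$ variables.
\end{remark}

\section{Localization of Global Optimizers}
\label{sec:localization}

In this section $\mu$ is regular. For an interval $I$ of sites, the
\emph{subchain} $I$ is obtained by setting $f_j=0$, $L_j=g_j=0$, $U_j=\{0\}$,
and $x_j=0$ for all $j\notin I$. Its value $V_I$ depends only on $x_I$, and
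$V_\emptyset=0$. A subchain satisfies Assumption~\ref{ass:data}, whether or
not the inactive sites are deleted.

\subsection{Contact Sets}

Let $\Sigma$ be a set of scalar coordinates and let $M\ge C_0$. The
\emph{contact set} $\Gamma(\Sigma,M)$ consists of the points $x$ for which
some $q\in\R^\Sigma$ satisfies
\begin{equation}
 V(x+z)\ge V(x)+q\cdot z-\tfrac12M|z|_2^2
 \qquad\text{for all $z$ supported in }\Sigma .
 \label{eq:contact}
\end{equation}
For any control $v$, combine \eqref{eq:contact} with \eqref{eq:semiconcave}
and take $z=(q-p_\Sigma(x,v))/(2M)$. This gives
$|q-p_\Sigma(x,v)|_2^2\le4M(J(x,v)-V(x))$. In particular $q=p_\Sigma(x,u)$ for
every optimal $u$, so $|q|\le C$ and the contact set is closed. Thus
\begin{equation}
 |p_\Sigma(x,v)-p_\Sigma(x,u)|_2^2\le4M\bigl(J(x,v)-V(x)\bigr),
 \qquad x\in\Gamma(\Sigma,M).
 \label{eq:growth}
\end{equation}
This growth condition replaces convexity. We identify a set $B$ of sites with
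its $m|B|$ scalar coordinates. Let $M_j(x)\in[C_0,\infty]$ be the least $M$
such that $x\in\Gamma(\{l\},M)$ for each scalar coordinate $l$ of site $j$.

\begin{lemma}
\label{lem:contact}
There are constants $C_1\ge1$, $M_*\ge C_0$, and $\theta\in(0,1)$ such that,
for every site $j$, every $M>0$, and every set $B$ of sites,
\[
 \mu(M_j>M)\le C_1/M,\qquad \mu\bigl(\Gamma(B,M_*)\bigr)\ge\theta^{|B|}.
\]
\end{lemma}

\begin{proof}
For the first bound we may take $M$ large. Let $\phi(t)$ be $V$ as a function
of one scalar coordinate. It is $C$-Lipschitz, and
$\psi(t)=C_0t^2/2-\phi(t)$ is convex by \eqref{eq:semiconcave}. The measure
$\nu=\psi''$ therefore satisfies $\nu([t-r,t+r])\le C(1+r)$. Apply the
Hardy--Littlewood maximal inequality to its restriction to $[-2,2]$. For all
$t\in[-1,1]$ outside a set of length $C/M$, we obtain
$\nu([t-r,t+r])\le Mr$ for every $r>0$. At such $t$, the function $\psi$ is
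differentiable and $\psi(t+z)\le\psi(t)+\psi'(t)z+Mz^2/2$. This implies
\eqref{eq:contact}. Integrate over the other coordinates and sum over the $m$
coordinates of site $j$.

For the second bound, fix the coordinates outside $B$ and let $\phi$ be $V$ as
a function on $\R^{m|B|}$. The density of $x_B$ is at least $\rho^{-m|B|}$ on
a cube $Z$ of side $1/\rho$. Let $Z'$ be the concentric cube of half the side.
For $\xi\in Z'$, a minimizer $z$ of $\phi+\frac12M_*|\cdot-\xi|_2^2$ is a
contact point with slope $q(z)=M_*(\xi-z)$. Since $|q|\le C$, we have $z\in Z$
once $M_*\ge4\rho C$. Hence the map $z\mapsto z+q(z)/M_*$ sends the contact
points in $Z$ onto a superset of $Z'$.

At a contact point, \eqref{eq:contact} and \eqref{eq:semiconcave} give
$|\phi(z+h)-\phi(z)-q(z)\cdot h|\le\frac12M_*|h|_2^2$. For two contact points
$z,z'$, use this from $z$ to $z+h$, from $z'$ to $z+h$, and from $z'$ to $z$.
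We find
\[
 (q(z)-q(z'))\cdot h\le\tfrac12M_*
 \bigl(|h|_2^2+|z-z'+h|_2^2+|z-z'|_2^2\bigr).
\]
Taking $|h|_2=|z-z'|_2$ shows that $q$ is $3M_*$-Lipschitz. The map above is
thus $4$-Lipschitz, so the contact points in $Z$ have volume at least
$(8\rho)^{-m|B|}$. The claim follows with $\theta=(8\rho^2)^{-m}$.
\end{proof}

On a contact set, the discrepancy inside a segment is controlled by its size
at the ends.
\begin{lemma}
\label{lem:interior}
Let two solutions share a set that contains the interval $I$. Put
$\omega=\cM_\lambda\delta$ and $\eta=\eta(I,\omega)$. Let $x$, $M_j$, and
$\Gamma$ refer to the first solution. Then
\begin{align}
 \delta_j^2&\le A_\lambda M_j(x)\,\eta
 &&\text{if }j\in I\text{ and }M_j(x)<\infty,\label{eq:single}\\
 \sum_{j\in B}\delta_j^2&\le A_\lambda\eta
 &&\text{if }B\subset I\text{ and }x\in\Gamma(B,M_*).\label{eq:block}
\end{align}
\end{lemma}

\begin{proof}
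By Lemma~\ref{lem:discrepancy}, we may apply Lemma~\ref{lem:exchange} with
$A_\lambda\omega$ in place of $\omega$. The solutions share $I$, so the
exchange affects only their controls. Thus $\zeta^\sharp$ is the first problem
with some control $v$, and $J(\zeta^\flat)\ge J(\zeta')$ by optimality of
$\zeta'$. Therefore
\[
 J(x,v)-V(x)\le A_\lambda\eta,\qquad
 \sum_{j\in I}|p_j(x,v)-p_j'|^2\le A_\lambda\eta .
\]
Both claims follow from \eqref{eq:growth} and the triangle inequality.
\end{proof}

\subsection{Screening Intervals}

The constant in \eqref{eq:block} does not grow with $|B|$. A long block in
contact must therefore contain a place where the discrepancy is smaller than
at the ends of $I$. We iterate this observation over nested shells. The shells
need not be independent.

\begin{proposition}
\label{prop:screening}
There are constants $\lambda\ge2$ and $\kappa>0$ with the following property.
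For every interval $I=\iv{k-r}{k+r}$ of $2r+1$ sites, there is an event
$\cE_I$ that depends only on $x_I$ and has $\mu(\cE_I)\ge\kappa$. If
$x\in\cE_I$, and two solutions with the given data and the state $x_I$ on $I$
share a set $W\supset I$, then their discrepancy satisfies
\[
 (\cM_\lambda\delta)_k\le Ce^{-cr}.
\]
\end{proposition}

\begin{proof}
Set $\lambda=2\theta^{-3}$. For an integer $\ell$ to be fixed below, put
\[
 \kappa_0=\tfrac12\theta^{6\ell},\qquad \Theta=4C_1/\kappa_0,
 \qquad\text{so that}\qquad \Theta\lambda^{-2\ell}=8C_14^{-\ell}.
\]
In this proof $M_j$ and $\Gamma$ refer to $V_I$. The claim is trivial for
$r<3\ell$, so let $N=\lfloor r/(3\ell)\rfloor\ge1$.

\emph{The event.} For $1\le t\le N$, define the shell
$B_t=\{j:3\ell(t-1)<|j-k|\le3\ell t\}$. Call it \emph{good} if
\[
 x\in\Gamma(B_t,M_*)\qquad\text{and}\qquad
 M_j(x)\le\Theta\,2^{\dist(j,B_t)}\quad\text{for all }j\in I\setminus B_t .
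\]
By Lemma~\ref{lem:contact}, the first condition has probability at least
$2\kappa_0$. At most four sites lie at each positive distance from $B_t$, so
the second fails with probability at most $4C_1/\Theta=\kappa_0$. The fraction
of good shells therefore has mean at least $\kappa_0$. As it lies in $[0,1]$,
it is at least $\kappa_0/2$ with probability at least $\kappa_0/2$. Let
$\cE_I$ be the event that this happens and that $M_j\le\Theta|I|$ for all
$j\in I$. The last condition fails with probability at most $\kappa_0/4$.
Hence $\mu(\cE_I)\ge\kappa:=\kappa_0/4$.

\emph{Crossing a good shell.} Compare a solution of the subchain $I$ with any
solution that shares $I$ with it. Let $\delta$ be their discrepancy relative
to $I$, and put $\omega=\cM_\lambda\delta$ and
$\eta(s)=\omega_{k-s}^2+\omega_{k+s}^2$. Suppose that $B_t$ is good and
$3\ell t\le s\le r$. We apply Lemma~\ref{lem:interior} on $\iv{k-s}{k+s}$.

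Let $i$ satisfy $3\ell t-2\ell<|i-k|\le3\ell t-\ell$. Every $j\notin B_t$ then
has $|i-j|\ge\ell+\dist(j,B_t)$. If such a $j$ satisfies $|j-k|\le s$, then
\eqref{eq:single} gives
$\lambda^{-2|i-j|}\delta_j^2\le A_\lambda\Theta\lambda^{-2\ell}\eta(s)$.
If $|j-k|>s$, then one of the sites $k\pm s$ lies between $i$ and $j$, at
distance at least $\ell$ from $i$. In this case
$\lambda^{-2|i-j|}\delta_j^2\le\lambda^{-2\ell}\eta(s)$. Thus
\[
 \omega_i^2\le\sum_{j\in B_t}\lambda^{-2|i-j|}\delta_j^2
 +A_\lambda\Theta\lambda^{-2\ell}\eta(s).
\]
Sum over these $2\ell$ sites $i$ and use \eqref{eq:block}. For one of the
$\ell$ radii $s'\in(3\ell t-2\ell,3\ell t-\ell]$, we obtain
\[
 \eta(s')\le A_\lambda\bigl(\ell^{-1}+4^{-\ell}\bigr)\eta(s).
\]
Here $A_\lambda$ does not depend on $\ell$. Fix $\ell$ so that the factor on
the right is at most $1/2$.

\emph{Iteration.} Let $x\in\cE_I$. Start from $\eta(r)\le C$ and cross the
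good shells from the outside inward. This is possible because
$s'\ge3\ell(t-1)$. We reach a radius $s$ with $\eta(s)\le C2^{-\kappa_0N/2}$.
A further use of \eqref{eq:single} gives
\[
 \omega_k^2\le\max\Bigl\{\eta(s),\max_{|j-k|\le s}\delta_j^2\Bigr\}
 \le C|I|\,\eta(s)\le Ce^{-cr}.
\]
Apply this bound to each of the two solutions in the statement, with the same
solution of the subchain. Denote the two discrepancies by $\delta'$ and
$\delta''$. The mutual discrepancy relative to $W$ is at most
$C(\delta'+\delta'')$: use the triangle inequality on $I$, and
$\delta'=\delta''=1$ off $I$. The claim follows.
\end{proof}

\subsection{Decay of Sensitivity}

Disjoint intervals screen independently, which turns the positive probability
above into a high probability.
\begin{theorem}
\label{thm:local}
Let Assumption~\ref{ass:data} hold, let $\mu$ be regular, and let $R$ and $N$
be integers with $1\le N\le\sqrt R$.
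\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item For each site $i$ there is a set of states of measure at least
$1-Ce^{-cN}$ with the following property. For $x$ in this set, every solution
of the given chain at $x$ and every solution that shares $\iv{i-R}{i+R}$ with
it satisfy
\[
 |p_i-p_i'|+\norm{u_i-u_i'}_\infty\le Ce^{-cR/N}.
\]
\item For each site $i$,
$\norm{\nabla_iV-\nabla_iV_{\iv{i-R}{i+R}}}_{L^2(\mu)}\le Ce^{-c\sqrt R}$.
\item The value function satisfies
\[
 \Bigl\|V-\sum_{i=1}^n\bigl(V_{\iv{i-R}{i}}-V_{\iv{i-R}{i-1}}\bigr)
 \Bigr\|_{L^2(\mu)}\le Cn\,e^{-c\sqrt R}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda$ be as in Proposition~\ref{prop:screening}. In (i) we may assume
that $R/N$ is large, since the left side is bounded. If $i-R\ge1$, place $N$
disjoint intervals of radius at least $cR/N$ in $\iv{i-R}{i-1}$. Their events
are independent, so one of them occurs with probability at least
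$1-(1-\kappa)^N$. Let $a$ be the center of such an interval. If $i-R<1$, put
$a=1$. Define $b$ in the same way on the right. With
$\omega=\cM_\lambda\delta$, the proposition gives
\[
 \eta:=\eta(\iv ab,\omega)\le Ce^{-2c_1R/N}
\]
for a constant $c_1>0$. By Lemma~\ref{lem:contact}, the bounds
$M_j\le2^{|j-i|}e^{c_1R/N}$ hold for all $j$ outside a set of measure
$Ce^{-c_1R/N}\le Ce^{-c_1N}$. Then \eqref{eq:single} yields
\[
 \omega_i^2\le\max\Bigl\{\eta,\max_{a\le j\le b}
 \lambda^{-2|i-j|}\delta_j^2\Bigr\}\le Ce^{-c_1R/N}.
\]
Lemma~\ref{lem:discrepancy} completes the proof of (i).

If $u$ is optimal at $x$, then $J(\cdot,u)$ touches $V$ from above at $x$.
Hence $p(x,u)=\nabla V(x)$ wherever $V$ is differentiable, and likewise for
subchains. Part (ii) follows from (i) with $N=\lfloor\sqrt R\rfloor$ and the
bound $|p_i|\le C$.

For (iii), write $V=\sum_i(V_{\iv1i}-V_{\iv1{i-1}})$. The error is the sum
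over $i>R+1$ of
\[
 \Delta_i=\bigl(V_{\iv1i}+V_{\iv{i-R}{i-1}}\bigr)
 -\bigl(V_{\iv1{i-1}}+V_{\iv{i-R}{i}}\bigr).
\]
All four subchains share $W=\iv{i-R}{i-1}$. Take solutions of the two
subchains in either bracket, and exchange the segment $\iv1k$ for some
$k\in W$. This produces the two subchains in the other bracket, with controls
that need not be optimal. Lemmas~\ref{lem:exchange} and~\ref{lem:discrepancy}
therefore bound each of $\pm\Delta_i$ by $C(\cM_\lambda\delta)_k^2$, where
$\delta$ is the discrepancy of the corresponding pair. This quantity is always
at most $C$. As in (i), outside a set of measure $Ce^{-c\sqrt R}$ we can take
$k$ to be the center of an interval $I\subset W$ of radius at least
$c\sqrt R$ for which $\cE_I$ occurs. The quantity is then at most
$Ce^{-c\sqrt R}$. Thus $\norm{\Delta_i}_{L^2(\mu)}\le Ce^{-c\sqrt R}$, and we
sum over $i$.
\end{proof}

At any fixed confidence level, part (i) gives decay that is exponential in
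$R$. The exceptional set cannot be removed.

\begin{remark}[Failure of pointwise decay]
\label{rem:pointwise}
Take $m=\tau=1$, $f_i=u_i\in[-2,2]$, and $L_i=u_i^2/2$. On the reachable set,
let $g(y)=E(y)-|y|_2^2/2$, where
$E(y)=\sum_i(y_i^2-1)^2+\sum_{i<n}(y_i-y_{i+1})^2$. The optimal controls are
the constants $y-x$, where $y$ minimizes $E(y)-x\cdot y$ over $|y-x|\le2$. At
$x=(\pm t,0,\ldots,0)$ they converge to $\pm(1,\ldots,1)$ as $t\downarrow0$.
For every $n$, an arbitrarily small change of $x_1$ thus changes $u_n$ by
nearly $2$.
\end{remark}

\section{Neural Approximation of Values and Feedbacks}
\label{sec:networks}

Our networks have ReLU activations and rational weights. The \emph{size} of a
network is the bit length of its description, which also bounds its number of
parameters. No computability assumption on the data is needed here.

\begin{theorem}
\label{thm:networks}
Under Assumption~\ref{ass:data}, the following hold.
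\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item There is a network $\Phi$ of size at most $(d/\eps)^\gamma$ such that
$\norm{\Phi-V}_{L^2(\mu)}\le\eps$ for every diffuse $\mu$.
\item There are a radius $R\le C\log^2(1/\eps)$ and networks $\Phi_i,\Pi_i$ of
size at most $\eps^{-\gamma}$, with input $x_{\iv{i-R}{i+R}}$, such that for
every regular $\mu$
\[
 \frac1n\Bigl\|V-\sum_{i=1}^n\Phi_i\Bigr\|_{L^2(\mu)}\le\eps,
 \qquad \max_i\norm{\Pi_i-\pi_i^*}_{L^2(\mu)}\le\eps .
\]
The weights of $\Phi_i$ and $\Pi_i$ depend on the chain only through its data
on $\iv{i-R}{i+R}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:graded} with $\lambda=2$ and accuracy $\eps/2$,
rounding each coordinate of $x$ down to a multiple of $w$. The local functions
are Lipschitz, have at most $4m+1$ variables, and are needed to accuracy $cw$
on a bounded set. They can therefore be read from tables of polynomial size.
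By Theorem~\ref{thm:cost} and Markov's inequality, the algorithm finishes
within a fixed polynomial number of steps outside a set of measure
$c(\eps/d)^2$. This holds for every diffuse $\mu$, with $c$ as small as we
wish.

The truncated computation, with its tables, is performed by a Boolean circuit
of polynomial size \cite[Chapter~6]{arora2009}. Its gates $1-a$ and
$\max\{a+b-1,0\}$ are ReLU operations. As input bits we use the indicators
$\one_{\{t\ge jw\}}$, where $t$ runs over the scalar coordinates of $x$ and
$j$ over the integers with $|jw|\le1$. ReLU ramps of width $\sigma$ reproduce
all these bits outside a set of measure $Cd\sigma/w$. A polynomially small
$\sigma$ makes this measure at most $c(\eps/d)^2$. Form $\wh V$ as a linear
combination of the output bits, and clip it to an interval $[-Cn,Cn]$ that
contains the range of $V$. The squared $L^2$ error is at most
$\eps^2/4+Cc\,\eps^2$, which proves (i).

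For (ii), choose $R$ so that $Ce^{-c\sqrt R}$ in Theorem~\ref{thm:local} is a
small multiple of $\eps$. Part (i), applied to the subchains $\iv{i-R}i$ and
$\iv{i-R}{i-1}$, gives $\Phi_i$. To construct $\Pi_i$, run the algorithm on
the subchain $W=\iv{i-R}{i+R}$ with accuracy $\eps'=c\eps^4$. Let $\wh p$ be
the costate at time $\tau$ of the characteristic from $\wh y$.
Lemma~\ref{lem:frozen}, Theorem~\ref{thm:accuracy}, and \eqref{eq:growth} for
this subchain give, almost everywhere,
\[
 |\wh p_i-\nabla_iV_W|\le C\eps'+2\sqrt{M_i\eps'} .
\]
The left side is bounded, and $\mu(M_i>1/\sqrt{\eps'})\le C_1\sqrt{\eps'}$.
Hence its $L^2(\mu)$ norm is at most $C(\eps')^{1/4}$. Let the algorithm
output $\alpha_i(\tau,x_{[i]},\wh p_i)$ to accuracy $C\eps'$, and convert it
into a network as above. Theorem~\ref{thm:local}(ii) and the Lipschitz
continuity of $\alpha_i$ give the bound for $\Pi_i$.
\end{proof}

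For data that are periodic along the chain, the networks in (ii) share their
weights away from the two ends. The number of distinct parameters is then
independent of $d$. Time can also be made an input. Indeed, $V$ is
$Cn$-Lipschitz in $\tau$, so it suffices to take networks $\Phi^j$ as in (i)
on a polynomially fine grid $(\tau_j)$ and to form
$\min_j\{\Phi^j(x)+Cn|\tau-\tau_j|\}$.

\section{Sharpness of the Hypotheses}
\label{sec:sharpness}

Both constructions in this section use $\tau=T=2$. They are written in the
physical time $t=T-s$, and a dot now denotes $\mathrm d/\mathrm dt$.

\subsection{Worst-Case States}

The exponential time hypothesis implies that $3$-colorability of graphs with
$v$ vertices cannot be decided in time $2^{o(v)}$ \cite{impagliazzo2001}.
Under this hypothesis, Theorem~\ref{thm:cost}(ii) is optimal up to the
constant in the exponent.

\begin{theorem}
\label{thm:eth}
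Assume the exponential time hypothesis. For $m=2$ and a suitable $K$, no
deterministic algorithm computes $V(T,0)$ to accuracy $\eps$ for all chains
satisfying Assumption~\ref{ass:data} in time $\exp(o(\Lambda^2/\log\Lambda))$,
where $\Lambda=\log(d/\eps)$.
\end{theorem}

\begin{proof}
Given a graph with $v$ vertices, let $n$ be the least integer with
$n^2\log n\ge v$. After adding isolated vertices, split the graph into $n$
groups of size $\lceil v/n\rceil$. Each group has $N=e^{O(n\log n)}$
colorings, which we label by the points $a/(2N)$, $1\le a\le N$. For $i<j$,
let $1-\phi_{ij}$ be a sum of smooth bumps on $\R^2$ of height $1$ and radius
$1/(8N)$. There is one bump at each pair of labels that properly colors the
union of groups $i$ and $j$. Then $0\le\phi_{ij}\le1$ and
$\norm{\phi_{ij}}_{C^2}\le CN^2$. The function
$\Psi(y)=\sum_{i<j}\phi_{ij}(y_i,y_j)$ vanishes at a point of $[0,1/2]^n$ if
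the graph is $3$-colorable. Otherwise $\Psi\ge1$ everywhere.

Let site $i$ have the state $(y_i,z_i)$ and the control $u_i\in[-1,1]$. Set
$\dot y_i=u_i\sin(\pi t)$ for $t\le1$ and $\dot y_i=0$ afterward. Charge the
running cost $u_i^2/2$ and the terminal cost $-y_i^2$. Starting from $y_i=0$,
the sum of these two costs is nonnegative by the Cauchy--Schwarz inequality.
Every final value $y_i\in[0,1/2]$ is reached at zero cost, by
$u_i=2y_i\sin(\pi t)\one_{\{t\le1\}}$.

Divide $[1,2]$ into $2n^3$ equal slots. In each slot let $\chi$ be the tent
function of slope $1$, whose integral is $\vartheta=1/(16n^6)$. The variables
$z_i$ are constant except as follows. For each pair $i<j$ in turn, use
successive slots to run
\[
 \dot z_j=\chi y_j,\qquad \dot z_{j-1}=\chi z_j,\qquad\ldots,\qquad
 \dot z_i=\chi z_{i+1}.
\]
This leaves $z_i=\vartheta^{j-i+1}y_j$. In the next slot, charge at site $i$
the running cost
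\[
 \sigma\chi(t)\,\phi_{ij}\bigl(y_i,\vartheta^{-(j-i+1)}z_i\bigr),
 \qquad \sigma=\vartheta^{2n}N^{-2}.
\]
Then run the same equations in reverse order with opposite signs, which resets
$z$ to zero. A pair uses at most $2n+1$ slots, so there are enough slots.

After a cutoff in the state variables outside $[-1,1]$, these data satisfy
Assumption~\ref{ass:data} with an absolute $K$. They can be evaluated in
polynomial time from the graph. The additional running costs total
$\sigma\vartheta\Psi(y)$. Hence $V(T,0)=0$ if the graph is $3$-colorable, and
$V(T,0)\ge\sigma\vartheta$ otherwise. For $\eps=\sigma\vartheta/3$, the number
$\Lambda$ is of order $n\log n$, so $\Lambda^2/\log\Lambda=O(v)$.
\end{proof}

\subsection{Bang--Bang Controls}

Locality and diffuse states do not suffice without the selector condition.
\begin{theorem}
\label{thm:bang}
Let $m=3$. There are constants $K,\rho$ and a sequence of chains satisfying
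Assumption~\ref{ass:data}(i), one for each $n$, for which the conclusion of
Theorem~\ref{thm:networks}(i) implies $\mathrm{NP}\subset\mathrm{P/poly}$.
\end{theorem}

\begin{proof}
The Cook--Levin tableau provides a fixed alphabet $\{1,\ldots,q\}$ for which
the following problem is NP-hard: decide whether a given first row extends to
an $n\times n$ array that obeys prescribed local rules. Each rule comes from a
fixed finite list and constrains at most three adjacent columns in two
consecutive rows.

Let site $i$ have the state $(y_i^0,y_i^1,z_i)$, with
$\dot y_i^0,\dot y_i^1\in[-4q,4q]$ as controls and $\dot z_i=0$. There is no
control cost and no terminal cost. Put $h=1/(2n+2)$ and
$H_r=[1+(2r-2)h,\,1+(2r+1)h]$ for $1\le r\le n$. During $H_r$, the numbers
$y_i^{r\bmod2}/h$ represent row $r$. Fix disjoint closed intervals
$Z_1,\ldots,Z_q\subset[-1,1]$ of positive length. We penalize violations of
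three conditions:
\begin{enumerate}[label=(\alph*),leftmargin=2.2em,itemsep=0pt]
\item during $H_r$, each entry of row $r$ belongs to the alphabet;
\item during $H_r\cap H_{r+1}$, rows $r$ and $r+1$ obey the rules;
\item during $H_1$, the $i$th entry of the first row equals $a$ if
$z_i\in Z_a$.
\end{enumerate}
Each penalty is a running cost $h^2\chi(t)\psi(y_{[i]}/h,z_i)$. The cutoff
$\chi$ is $C/h$-Lipschitz, equals $1$ on the stated time interval, and
vanishes outside its $h/4$-neighborhood. The smooth function $\psi$ comes from
a fixed finite list and has bounded derivatives. It vanishes when the
condition holds, and it equals $1$ when the entries are at distance at least
$1/4$ from satisfying it. Both factors take values in $[0,1]$. These data
satisfy Assumption~\ref{ass:data}(i) uniformly in $n$.

Given a first row $(a_i)$, let $\mu$ be uniform on
$\{x\in Q:z_i\in Z_{a_i}\text{ for all }i\}$. This measure is regular for a
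fixed $\rho$. If the row extends to an array, then $V=0$ on the support of
$\mu$. Indeed, the first two rows can be loaded before any penalty is active,
and time $h/2$ is available to replace row $r$ by row $r+2$.

Conversely, each product $\chi\psi$ is $C/h$-Lipschitz in time along every
trajectory. If one of them reaches $1$, the cost is at least $c_2h^3$ for a
constant $c_2>0$. If none does, rounding the entries gives symbols that are
constant on each $H_r$ and form a valid array. Hence $V\ge c_2h^3$ on the
support of $\mu$ when no extension exists.

Suppose that one network of polynomial size has $L^2(\mu)$ error at most
$c_2h^3/4$ for all these measures. Sample $x$ from $\mu$ and compare the
output with $c_2h^3/2$. This decides the problem with error probability at
most $1/4$. Polynomially many random bits suffice, with a negligible change in
this probability, because the Lipschitz constant of the network is at most
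exponential in a polynomial of its size. By amplification and Adleman's
argument \cite[Chapter~7]{arora2009}, we obtain deterministic circuits of
polynomial size.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

For chains with a Lipschitz selector, the viscosity solution can be evaluated,
validated, and represented at polynomial cost on typical states. Randomness of
the state plays two roles. It limits the number of approximate characteristics
through a point, and it supplies the growth condition that confines the
influence of distant sites. Neither mechanism requires uniqueness of extremals
or smoothness of the value function.

Three questions remain. We do not know whether the mean rate $e^{-c\sqrt R}$
can be improved to $e^{-cR}$, or whether the exponent $\gamma$ can be made
independent of the horizon. The main open case is that of planar lattices,
where the interface grows with the system and both arguments lose their
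uniformity.

\end{document}
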